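# Sensor Shortlists in Adaptive Sequential Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many sensors a fusion center must retain in order to run adaptive sequential tests among $M$ simple hypotheses. The sensors have arbitrary known distributions and processing times, and readings are independent given the hypothesis. We measure the slowdown in expected decision time under every hypothesis at constant error probability; error probability $\delta$ costs a further factor $\log(1/\delta)$. For one given test and $1/M\le\varepsilon\le1$, we show that $(1+\varepsilon)M$ sensors suffice with slowdown $\varepsilon^{-3}\operatorname{polylog}M$, whereas $M$ sensors can force a slowdown of order $M/\log M$. For $K$ given tests and a budget $m$ of at least a constant times $M\log^2M$ sensors, the worst-case slowdown is $\max\{1,\min\{\sqrt{KM/m},\sqrt M\}\}$, up to factors polylogarithmic in $M$ and $m$. One list of $O(M\log^2M)$ sensors serves all tests with slowdown $\sqrt M\operatorname{polylog}M$, and $f+1$ such lists tolerate any $f$ known failures.

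## I. INTRODUCTION

A reader can follow only a few of the sources available to her, and she usually subscribes before she knows what she will need to find out. A short list of subscriptions may still answer every question, but more slowly than the best sources would. It is natural to ask how short the list can be, and how much time is lost.

The same question arises in a sensor network. A fusion center must decide among $M$ hypotheses, and reads one sensor at a time. Srivastava, Plarre and Bullo [1] studied stationary randomized selection in this setting. Optimizing an asymptotic formula for the decision time, they concluded that generically at most $M$ sensors are needed. They closed by suggesting a list of substitute sensors, prepared in advance, for use after failures. We examine both ideas for arbitrary adaptive tests, without asymptotic approximations.

Adaptive sensor selection goes back to Chernoff [2], and its asymptotic theory is developed in [3], [4]. Gan et al. [5] give finite-sample approximation algorithms under a separation assumption. These works minimize the number of readings and place no limit on the number of distinct sensors.

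The classical bounds on that number come from counting constraints in an asymptotic optimization problem. Tsitsiklis [6] shows that $M(M-1)/2$ quantizers attain the optimal error exponent in decentralized detection. A Chernoff-type rule needs at most $M-1$ sensors per hypothesis (see Wang and Mei [7]), and hence $M(M-1)$ in all. For noiseless sensors a linear bound is immediate, since a decision tree with $M$ leaves has at most $M-1$ branching nodes. A test with noisy sensors has no such bound on its tree.

A third line of work selects a small subfamily before the objective is known. Indyk et al. [8] show that any set of vectors in $\mathbb R^M$ contains $\tilde O(M)$ vectors that spectrally dominate all the others within a factor $\tilde O(M)$, and that this factor is nearly optimal. Their theorem applies to the mean vectors of scalar Gaussian sensors, and it is the closest predecessor of our universal list. We show that adaptive testing loses only $\tilde O(\sqrt M)$, for arbitrary distributions. Square-root losses also occur in universal set cover [9] and in sketches of valuations [10], and we borrow their idea of first buying everything that covers many elements cheaply.

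Our contributions, with slowdown as defined in Section II, are the following.

i) Any one adaptive procedure can be emulated on $(1+\varepsilon)M$ sensors with slowdown polylogarithmic in $M$, for fixed $\varepsilon>0$. This is false for $M$ sensors.

ii) For $K$ procedures and $m$ at least a constant times $M\log^2M$, we determine the worst-case slowdown on $m$ sensors up to polylogarithmic factors.

iii) One list of $O(M\log^2M)$ sensors emulates every procedure with slowdown $\tilde O(\sqrt M)$. No list of size $\exp(M^{o(1)})$ improves the exponent $1/2$ in the worst case.

iv) A list of $O((f+1)M\log^2M)$ sensors retains slowdown $\tilde O(\sqrt M)$ after any $f$ known failures.

Section II states the problem, and Section III collects preliminaries. Section IV develops tools for testing with few sensors. Section V proves the upper bounds, Section VI gives the examples for the lower bounds, and Section VII concludes.

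## II. PROBLEM SETUP

We use the observation model of [1], with unrestricted selection rules.

i) The hypotheses are $H_k$, $k\in\mathcal H=\{0,\dots,M-1\}$, with $M\ge2$. There are $n<\infty$ sensors.

ii) A reading of sensor $s$ takes time $T_s>0$ and has known density $f_s^k$ under $H_k$. Given the hypothesis and the chosen sensor, it is independent of the past.

iii) A *procedure* $P$ is a rule that, at each step, either stops or selects a sensor, using a random seed and the past readings.

iv) The *transcript* of $P$ consists of its seed, selections and readings. Under $H_k$, its law is $P_k$ and the expected total processing time is $\tau_k(P)<\infty$.

Let $\mathrm{TV}$ denote total variation distance. A set $S$ of sensors *emulates $P$ with slowdown $\gamma$* if the following holds. For every $\delta\in(0,1/4]$, some procedure $Q$ that reads only $S$ returns $\hat\jmath\in\mathcal H$ such that, for every $k$,

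$$
\mathbb P_k\big[\mathrm{TV}(P_{\hat\jmath},P_k)\le\tfrac14\big]\ge1-\delta,
\qquad
\tau_k(Q)\le\gamma\ln(1/\delta)\,\tau_k(P).
\tag{1}
$$

Suppose that $P$ determines a function $\varphi(k)$, for instance $k$ itself, with error probability at most $1/3$ under each hypothesis. Then $\varphi(j)\ne\varphi(k)$ implies $\mathrm{TV}(P_j,P_k)\ge1/3$. Hence $\varphi(\hat\jmath)$ is correct with probability at least $1-\delta$.

Since (1) holds for each $k$, it controls the conditioned, worst-case and average decision times at once. Theorem 5 shows that the factor $\ln(1/\delta)$ is needed.

Throughout, $\ell=\log_2(2M)$, and $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

## III. PRELIMINARIES

### A. Hellinger distance and designs

The affinity of two laws is $A=\int\sqrt{dP\,dP'}$. It satisfies

$$
1-A\le\mathrm{TV}(P,P')\le\sqrt{2(1-A)}.
\tag{2}
$$

A *profile* $c$ assigns a hypothesis $c(s)$ to each sensor, and under $c$ sensor $s$ has density $f_s^{c(s)}$. Hypotheses are identified with constant profiles. A *design* is a vector $w\in\mathbb R^n_{\ge0}$, with cost $|w|=\sum_sw_sT_s$. Define

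$$
h_s(c,c')^2=1-\int\!\sqrt{f_s^{c(s)}f_s^{c'(s)}},\qquad
\rho_w^2=\sum_sw_sh_s^2,\qquad
d^2=\max_s\frac{h_s^2}{T_s}.
$$

Each of $h_s$, $\rho_w$ and $d$ is a pseudometric on profiles, and $\rho_w^2\le|w|\,d^2$.

### B. Localization with switching sensors

Our basic step runs a stationary randomized policy for a Poisson number of readings. Fix $\beta=1/(100\ell)$.

**Lemma 1 (Localization).** *For a design $w$, a nonempty $C\subseteq\mathcal H$ and $\theta>0$, there is a procedure $\mathrm{Loc}(w,C,\theta)$ that reads only the support of $w$ and returns some $\hat\jmath\in C$. Its expected time is $\theta^{-2}\ln(M/\beta)|w|$, and $\mathbb P_k[\rho_w(k,\hat\jmath)>\theta]\le\beta$ for every $k\in C$.*

*Proof.* Let $\lambda=\theta^{-2}\ln(M/\beta)$. Read each sensor $s$ an independent $\mathrm{Poisson}(\lambda w_s)$ number of times, and maximize the likelihood $L_j$ over $j\in C$. Then

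$$
\mathbb P_k[L_j\ge L_k]\le\mathbb E_k\sqrt{L_j/L_k}=e^{-\lambda\rho_w(k,j)^2}.
\tag{3}
$$

A union bound over $j$ completes the proof. ∎

We say that a call *fails* if the true hypothesis $k$ lies in $C$ and $\rho_w(k,\hat\jmath)>\theta$.

### C. Adaptive procedures

Let $P'$ be obtained by interrupting $P$ according to some stopping rule. Splitting an event according to whether the interruption occurs gives

$$
\mathrm{TV}(P_c,P_{c'})\le\mathrm{TV}(P'_c,P'_{c'})+\mathbb P_c[\text{interruption}].
\tag{4}
$$

The next lemma is a weak form of the Hellinger chain rule of Jayram [11].

**Lemma 2 (Change of profile).** *Suppose that $P$ stops almost surely under $c$ and $c'$. Let $u_s<\infty$ be its expected number of readings of $s$ under $c$. Then $\mathrm{TV}(P_c,P_{c'})\le3\rho_u(c,c')^{2/3}$.*

*Proof.* Charge $h_s(c,c')^2$ for each reading of $s$. Consider a procedure that always makes at most $N$ readings, with total charge at most $\theta$. We claim that its two laws have affinity at least $1-\theta$. Fix the seed and use induction on $N$. If the first reading is charged $a\le\theta$, the affinity is at least $(1-a)(1-\theta+a)\ge1-\theta$.

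Now interrupt $P$ just before it would exceed $N$ readings or charge $\theta$. Its expected total charge under $c$ is $\rho^2$, where $\rho=\rho_u(c,c')$. Apply (2), (4) and Markov's inequality, and let $N\to\infty$, to obtain

$$
\mathrm{TV}(P_c,P_{c'})\le\sqrt{2\theta}+\rho^2/\theta .
$$

Take $\theta=\rho^{4/3}$, or let $\theta\to0$ if $\rho=0$. ∎

We set $\Lambda=300^3$, so that $\rho_u(c,c')^2\le1/\Lambda$ implies $\mathrm{TV}(P_c,P_{c'})\le1/100$.

## IV. SEQUENTIAL PROCEDURES WITH FEW SENSORS

### A. A backbone of sensors

We first find about $M$ sensors that resolve any small group of hypotheses quickly. The proof adapts the greedy spanner of [12] (see also [8]) and uses the Kiefer–Wolfowitz argument [13].

**Lemma 3 (Backbone).** *Let $\varepsilon\in(0,1]$ and $g=\lceil2\ell/\varepsilon\rceil+2$. There is a set $S_0$ of at most $(1+\varepsilon)M$ sensors with the following property. For every $C\subseteq\mathcal H$, some design $p_C$ supported in $S_0$ has $|p_C|\le g^2|C|$ and $\rho_{p_C}\ge d$ on $C\times C$.*

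*Proof.* Scan the pairs $e=\{k,j\}$ with $d(e)>0$ in nonincreasing order of $d(e)$. If no sensor chosen so far has $h_s(e)/\sqrt{T_s}\ge d(e)/g$, add to $S_0$ a sensor attaining $d(e)$, and make $e$ an edge of a graph on $\mathcal H$.

This graph has no cycle of length at most $g+1$. Indeed, let $e$ be the earliest edge of such a cycle, and let $s$ be its sensor. Every other edge $e'$ of the cycle has $h_s(e')/\sqrt{T_s}<d(e')/g\le d(e)/g$. This contradicts the triangle inequality for $h_s$.

To count the edges, let $B_i$ be the ball of radius $i$ about a vertex of the graph. Take the first $i$ with $|B_{i+1}|\le(1+\varepsilon)|B_i|$. Then $i\le\ell/\varepsilon$, so $B_{i+1}$ induces a tree, and at most $(1+\varepsilon)|B_i|$ edges meet $B_i$. Deleting $B_i$ and repeating gives $|S_0|\le(1+\varepsilon)M$.

If $S_0$ or $C$ is empty, take $p_C=0$. Otherwise, for $s\in S_0$, let $G_s$ be the Gram matrix of the functions $\sqrt{f_s^k/(2T_s)}$, $k\in C$. Its quadratic form at $e_k-e_j$ equals $h_s(k,j)^2/T_s$. Work on the range of $\sum_sG_s$, and choose a probability vector $q$ maximizing the determinant of $G=\sum_sq_sG_s$. First-order optimality gives $\operatorname{tr}(G^{-1}G_s)\le|C|$, so $G_s\preceq|C|G$.

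With $(p_C)_s=g^2|C|q_s/T_s$, we obtain, for $k,j\in C$,

$$
\rho_{p_C}(k,j)^2\ge g^2\max_{s\in S_0}h_s(k,j)^2/T_s\ge d(k,j)^2 .\qquad∎
$$

### B. A search tree for noisy sensors

Call $k\in C$ *$w$-typical in $C$* if $\rho_w(k,j)\le1$ for more than $3|C|/4$ of the elements $j\in C$. The next lemma gives a noisy analogue of the majority vote used in query learning [14]. The profile it produces does not depend on $w$.

**Lemma 4 (Median profile).** *Each nonempty $C\subseteq\mathcal H$ has a profile $c_C$ such that, whenever $k$ is $w$-typical in $C$:*

i) *$\rho_w(k,c_C)\le4$;*

ii) *if $w\ge\lambda p_C$ entrywise for some $\lambda>0$, then $d(k,c_C)^2\le4/\lambda$.*

*Proof.* Let $r_s(k)$ be the least $r$ such that $h_s(k,j)\le r$ for more than half of the $j\in C$. Let $c_C(s)$ minimize $r_s$ over $C$. Two majorities intersect, so $h_s(k,c_C)\le2r_s(k)$ for all $k\in C$.

Let $k$ be typical, and put $B=\{j\in C:\rho_w(k,j)\le1\}$. At least half of the $j\in C$ satisfy $h_s(k,j)\ge r_s(k)$. Hence, for each $s$, more than $|C|/4$ elements $j\in B$ satisfy $h_s(k,c_C)\le2h_s(k,j)$. It follows that

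$$
h_s(k,c_C)^2\le\frac{16}{|C|}\sum_{j\in B}h_s(k,j)^2 .
$$

Summing with weights $w_s$ proves i). For ii), any one of these elements $j$ gives $h_s(k,c_C)^2/T_s\le4d(k,j)^2\le4/\lambda$. ∎

With noise, the branches of a decision tree must overlap. We control the overlap with the sparse covers of Awerbuch and Peleg [15].

**Lemma 5 (Search tree).** *Let $V\subseteq\mathcal H$ be nonempty, and let a design $w_C$ be given for every nonempty $C\subseteq V$. There is a tree of subsets of $V$, with root $V$, and a procedure that descends it, such that:*

i) *the sizes of the nodes sum to $O(\ell|V|)$;*

ii) *the procedure visits at most $3\ell$ nodes, calls $\mathrm{Loc}(w_C,C,1/(4\ell^2))$ once at each, and has expected time $O(\ell^6\max_C|w_C|)$;*

iii) *if $k\in V$ is true and no call fails, it ends at a node $C$ in which $k$ is $w_C$-typical.*

*Proof.* Put $\theta=1/(4\ell^2)$. At a node $C$, consider the closed $\rho_{w_C}$-balls of radius $\theta$ in $C$. Initially all of them are unserved.

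Let $Y$ be one unserved ball, and let $Z\supseteq Y$ be the union of the unserved balls that meet $Y$. While $|Z|>(1+1/\ell)|Y|$, replace $Y$ by $Z$ and recompute $Z$. Then output $Z$, and declare it to serve the balls that formed it. Repeat until every ball is served.

The balls that remain unserved miss $Y$, so the final sets $Y$ are disjoint. Hence $\sum|Z|\le(1+1/\ell)|C|$. Each $Y$ is replaced at most $\ell\log_2M\le\ell^2-2$ times. Thus each $Z$ lies within $2\ell^2\theta$ of the center of its initial ball, and has diameter at most $1$.

The children of $C$ are the sets $Z$ with $|Z|\le3|C|/4$. The tree therefore has at most $3\ell$ levels, each of total size at most $(1+1/\ell)^{3\ell}|V|\le e^3|V|$. This proves i).

At $C$, the procedure obtains $\hat\jmath$ from $\mathrm{Loc}$ and takes the set $Z$ serving the ball about $\hat\jmath$. It moves to $Z$ if $Z$ is a child, and stops otherwise. Lemma 1 gives ii). If no call fails, then $k\in Z$ at every step. At the last step $|Z|>3|C|/4$, which gives iii). ∎

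### C. Sampling a design

**Lemma 6 (Sampling).** *Let $u$ be a design with $|u|\le\bar t$, let $c$ be a profile, and let $\bar t,N>0$. There is a design $v$ with $|v|\le50\bar t$ and $O(N\ell)$ nonzero entries such that, for every $k\in\mathcal H$,*

$$
\rho_u(k,c)\ge1\quad\Longrightarrow\quad\rho_v(k,c)\ge5\ \text{ or }\ d(k,c)^2\ge N/\bar t .
$$

*If $N\le1$, then $v=0$.*

*Proof.* If $N\le1$ or $u=0$, then $v=0$ works because $\rho_u^2\le\bar t\,d^2$. Otherwise, draw $R=\lceil8N\ln(2M)\rceil$ sensors $s_i$ independently, with probabilities $u_sT_s/|u|$, and set

$$
v=\frac{50\bar t}{R}\sum_{i=1}^R\frac{e_{s_i}}{T_{s_i}} .
$$

Suppose that $\rho_u(k,c)\ge1$ and $d(k,c)^2<N/\bar t$. The variables $X_i=\bar t\,h_{s_i}(k,c)^2/(NT_{s_i})$ lie in $[0,1]$ and have mean at least $1/N$. By the Chernoff bound, $\sum_iX_i\ge R/(2N)$ except with probability $e^{-R/(8N)}\le1/(2M)$. In that case $\rho_v(k,c)^2\ge25$. By a union bound, some draw works for all $k$. ∎

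### D. Reduction to a fixed deadline

Fix a procedure $P$ and a deadline $t>0$. Let $P^t$ be $P$ interrupted before any reading that would take its total time above $t$. It stops under every profile. Write

$$
\Delta_t(c,c')=\mathrm{TV}(P^t_c,P^t_{c'}),\qquad\bar t=\Lambda t .
$$

Let $u_C$ be $\Lambda$ times the vector of expected numbers of readings made by $P^t$ under $c_C$. Then $|u_C|\le\bar t$, and Lemma 2 gives

$$
\rho_{u_C}(k,c_C)\le1\quad\Longrightarrow\quad\Delta_t(k,c_C)\le1/100 .
\tag{5}
$$

Thus, at each node of a search tree, one design can stand in for the whole adaptive procedure.

A *$t$-estimator on $V$* is a procedure that consists of at most $6\ell+1$ calls to $\mathrm{Loc}$ and returns a profile $\hat c$. It must satisfy $\Delta_t(k,\hat c)\le1/100$ whenever $k\in V$ is true and no call fails.

We need an estimator for every dyadic deadline $t\in\{2^i:i\in\mathbb Z\}$. The next lemma keeps the total number of sensors independent of the range of time scales.

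**Lemma 7 (Active hypotheses).** *Let $\Gamma\ge g^2\ln(M/\beta)$. There are sets $V_t\subseteq\mathcal H$, indexed by dyadic $t$ and independent of $P$, with*

$$
\sum_t|V_t|=O(M\log(M\Gamma))
$$

*and the following property. Suppose that $V_t$ is empty, or has a $t$-estimator of expected time at most $\Gamma t$ under every hypothesis. Then some procedure of expected time at most $2\Gamma t$, reading only $S_0$ and the sensors of that estimator, returns a profile $\hat c$ with*

$$
\mathbb P_k[\Delta_t(k,\hat c)\le1/50]\ge3/4\quad\text{for every }k\in\mathcal H .
\tag{6}
$$

*Proof.* Order the hypotheses so that each is as far as possible, in the pseudometric $d$, from the set of its predecessors. Let $r_k$ be this distance, with $r_k=\infty$ for the first hypothesis. Put

$$
a=(2\Lambda\Gamma t)^{-1/2},\qquad b=(M/t)^{1/2},\qquad\mathcal N=\{k:r_k>a\}.
$$

Every hypothesis is within $a$ of $\mathcal N$. Let $V_t$ consist of the points of $\mathcal N$ that have another point of $\mathcal N$ within distance $b$.

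Points with $r_k>2b$ are more than $2b$ apart. Those that lie in $V_t$ therefore have distinct neighbors $j$, each with $a<r_j\le2b$. Hence $|V_t|\le2|\{j:a<r_j\le2b\}|$. A given $j$ satisfies this condition for $O(\log(M\Gamma))$ dyadic values of $t$, which proves the size bound.

The procedure first calls $\mathrm{Loc}((t/M)p_{\mathcal H},\mathcal N,1)$, in expected time at most $\Gamma t$. It returns the result $\hat\jmath$ if $\hat\jmath\notin V_t$, and runs the estimator otherwise.

Suppose that the true $k$ lies in $\mathcal N$ and that no call fails. Then $d(k,\hat\jmath)\le b$. In the first case $k=\hat\jmath$, and in the second $k\in V_t$. Thus, for $k\in\mathcal N$, we have $\Delta_t(k,\hat c)\le1/100$ with probability at least $1-(6\ell+2)\beta\ge0.93$.

For general $k$, choose $k'\in\mathcal N$ with $d(k,k')\le a$. Every design $u$ of cost at most $2\Gamma t$ has $\rho_u(k,k')^2\le1/\Lambda$. By Lemma 2, the laws of our procedure under $k$ and $k'$ differ by at most $1/100$, and also $\Delta_t(k,k')\le1/100$. This gives (6). ∎

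**Lemma 8 (Removal of the deadline).** *Suppose that, for every dyadic $t$, some procedure on $S$ satisfies (6) in expected time $O(\Gamma t)$ under every hypothesis. Then $S$ emulates $P$ with slowdown $O(\ell\Gamma)$.*

*Proof.* If some $\tau_k(P)$ is zero, then $P$ almost surely makes no reading, and there is nothing to prove. Otherwise, let $i_j$ be the least integer with $2^{i_j}\ge50\tau_j(P)$, and put $m_i=\min_j|i-i_j|$.

Run successive rounds $i$, starting from $\min_ji_j$. In round $i$, set $t=2^i$ and run

$$
R_i=\big\lceil8\ln\big(4M(1+m_i)^2/\delta\big)\big\rceil
$$

independent copies of the given procedure. Stop and return $j$ if $i_j\le i$ and more than half of the outputs are within $1/50$ of $j$ in $\Delta_t$.

Call a round *good* if more than half of its outputs are within $1/50$ of the true $k$. By Hoeffding's inequality, round $i$ is bad with probability at most $\delta/(4M(1+m_i)^2)$. These bounds sum to less than $\delta$.

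A hypothesis $j$ returned in a good round has $\Delta_t(j,k)\le2/50$. Under $H_j$, the deadline interrupts $P$ with probability at most $1/50$. Hence (4) gives $\mathrm{TV}(P_j,P_k)\le3/50$.

Every good round $i\ge i_k$ ends the procedure. Therefore round $i>i_k$ is reached with probability at most $4^{i_k-i}$. The expected time is at most

$$
O(\Gamma)\sum_i2^iR_i\min\{1,4^{i_k-i}\}=O\big(\Gamma\,2^{i_k}\ln(M/\delta)\big),
$$

where we used $m_i\le|i-i_k|$. Finally, $2^{i_k}<100\tau_k(P)$ and $\ln(M/\delta)=O(\ell\ln(1/\delta))$. ∎

## V. SENSOR SELECTION

We now treat three scenarios. In the first, the procedure is known when the sensors are chosen. In the second, the same sensors must serve many procedures, possibly all of them. In the third, sensors may also fail. The time bounds below hold under every hypothesis, because the expected time of a call to $\mathrm{Loc}$ does not depend on the hypothesis.

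### A. Scenario I (One procedure)

**Lemma 9 (Estimator with private sensors).** *Let $\alpha\ge1$. For every $P$, $t$ and nonempty $V$, there is a $t$-estimator on $V$ with at most $3\ell$ calls and expected time $O(\alpha g^2\ell^6t)$. It reads $S_0$ and $O(\ell^2|V|/\alpha)$ further sensors. If $|V|\le\alpha$, it reads only $S_0$.*

*Proof.* For nonempty $C\subseteq V$, put $N=|C|/\alpha$. Let $v_C$ be the design given by Lemma 6 for $u_C$, $c_C$ and $N$. Set

$$
w_C=v_C+(5\bar t/N)\,p_C,\qquad\text{so that}\qquad|w_C|\le50\bar t+5\alpha g^2\bar t .
$$

Descend the tree of Lemma 5, and return $c_C$ at the final node $C$.

If no call fails, Lemma 4 gives $\rho_{v_C}(k,c_C)\le4$ and $d(k,c_C)^2\le4N/(5\bar t)$. Lemma 6 then forces $\rho_{u_C}(k,c_C)<1$, and (5) applies.

A node $C$ uses $O(\ell|C|/\alpha)$ sensors outside $S_0$, and none if $|C|\le\alpha$. Summing over the tree completes the proof. ∎

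**Theorem 1 (About one sensor per hypothesis).** *For every procedure $P$ and every $\varepsilon\in[1/M,1]$, some set of at most $(1+\varepsilon)M$ sensors emulates $P$ with slowdown $O(\varepsilon^{-3}\ell^{12})$.*

*Proof.* Use Lemma 3 with $\varepsilon/2$, so that $g=O(\ell/\varepsilon)$. Let $\alpha=\kappa\ell^3/\varepsilon$ for a constant $\kappa\ge2$. Take $\Gamma=O(\alpha g^2\ell^6)$ large enough for Lemmas 7 and 9, and apply Lemma 9 to each nonempty $V_t$.

Since $\varepsilon\ge1/M$, we have $\log(M\Gamma)=O(\ell\log\kappa)$. The number of sensors outside $S_0$ is therefore

$$
O\Big(\frac{\ell^2}{\alpha}\sum_t|V_t|\Big)=O\Big(\frac{\log\kappa}{\kappa}\,\varepsilon M\Big).
$$

This is at most $\varepsilon M/2$ for a large absolute $\kappa$. Lemmas 7 and 8 give the slowdown. ∎

### B. Scenario II (Many procedures)

Applying Lemma 9 separately to $K$ procedures would use about $KM/\alpha$ sensors. We improve this to about $KM/\alpha^2$. A common first stage removes the hypotheses that are cheap to separate from the median. After it, each procedure can distinguish only an $O(1/\alpha)$ fraction of a node from its median.

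**Lemma 10 (Estimator with shared sensors).** *Let $\alpha\ge1$. For every $t$ and nonempty $V$, there is a set $S_{V,t}$ of $O(\ell|V|)$ sensors with the following property. Every procedure has a $t$-estimator on $V$, of expected time $O(\alpha g^2\ell^6t)$, that reads $S_0\cup S_{V,t}$ and $O(\ell^3|V|/\alpha^2)$ further sensors. If $|V|\le\alpha^2$, no further sensors are needed.*

*Proof.* We first construct the shared sensors. Fix a nonempty $C\subseteq V$, and write $c=c_C$. For $X\subseteq C$, define

$$
\psi(X)=\min\{|z|:\ z\ge0,\ \rho_z(k,c)^2\ge25\text{ for all }k\in X\},
$$

with value $\infty$ if this linear program is infeasible. Choose $X_C$ to maximize

$$
|X|-\frac{|C|}{\alpha\bar t}\,\psi(X),
$$

and let $z_C$ be a basic optimal solution for $X_C$. It has at most $|C|$ nonzero entries. Comparison with $X=\emptyset$ gives $|z_C|\le\alpha\bar t$.

For a design $y$, put

$$
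Y(y)=\{k\in C\setminus X_C:\rho_y(k,c)\ge1\}.
$$

The design $z_C+25y$ is feasible for $X_C\cup Y(y)$. By the choice of $X_C$,

$$
|Y(y)|\le\frac{25\,|y|\,|C|}{\alpha\bar t}\qquad\text{for every design }y .
\tag{7}
$$

Build the tree of Lemma 5 with $w_C=z_C$. For each node $C$, put into $S_{V,t}$ the support of $z_C$ and, for each $j\in C$, one sensor attaining $d(j,c_C)$. This set has size $O(\ell|V|)$ and does not depend on the procedure.

Next, fix a procedure and a node $C$. Put $N=|C|/\alpha^2$, and let $v$ be given by Lemma 6 for $u_C$, $c$ and $N$. For each $j\in Y(u_C)$ with $d(j,c)^2\ge N/\bar t$, let $y_j$ be the design of cost $25\bar t/N$ concentrated on the shared sensor attaining $d(j,c)$. Then $\rho_{y_j}(j,c)\ge5$.

Let $\mathcal Y$ consist of $v$ and these designs $y_j$. By Lemma 6,

$$
\text{each }j\in Y(u_C)\text{ has }\rho_y(j,c)\ge5\text{ for some }y\in\mathcal Y .
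\tag{8}
$$

By (7),

$$
|Y(u_C)|\le25|C|/\alpha,\qquad|Y(v)|\le1250|C|/\alpha,\qquad|Y(y_j)|\le625\alpha .
\tag{9}
$$

In particular, the designs in $\mathcal Y$ have total cost at most $50\bar t+625\alpha\bar t$.

We now describe the estimator. For correctness, suppose that $k\in V$ is true and that no call fails. The estimator descends the shared tree to its final node $C$. Lemma 4 gives $\rho_{z_C}(k,c)\le4$, so $k\in C\setminus X_C$. The estimator then calls $\mathrm{Loc}(\sum_{y\in\mathcal Y}y,\,C,\,1)$. The result $\hat\jmath$ satisfies $\rho_y(k,\hat\jmath)\le1$ for every $y\in\mathcal Y$.

*Case 1:* $\rho_y(\hat\jmath,c)<3$ for all $y\in\mathcal Y$. By (8), $k\notin Y(u_C)$, so $\rho_{u_C}(k,c)<1$. The estimator returns $c$, which is correct by (5).

*Case 2:* $\rho_y(\hat\jmath,c)\ge3$ for some $y\in\mathcal Y$. Then $k\in Y(y)$. The estimator runs Lemma 9 on $Y(y)$, with parameter $625\alpha$. It returns an arbitrary profile on any run in which $Y(y)$ is empty.

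There are at most $6\ell+1$ calls, and the expected time is $O(\alpha g^2\ell^6t)$.

It remains to count the further sensors at $C$. The design $v$ uses $O(\ell|C|/\alpha^2)$. By (9) and Lemma 9, the estimator on $Y(v)$ uses $O(\ell^2|C|/\alpha^2)$, and the estimators on the sets $Y(y_j)$ use none. If $|C|\le\alpha^2$, then $v=0$ and $Y(v)=\emptyset$. Summing over the tree completes the proof. ∎

Define

$$
\sigma(M,K,m)=\max\Big\{1,\ \min\big\{\sqrt{KM/m},\ \sqrt M\big\}\Big\}.
$$

**Theorem 2 (Square-root law).** *There is an absolute constant $c_0$ such that the following statements hold for every family of sensors.*

i) *Some set of at most $c_0M\ell^2$ sensors emulates every procedure with slowdown $O(\sqrt M\,\ell^9)$.*

ii) *For any $K$ procedures and any $m\ge2c_0M\ell^2$, some set of at most $m$ sensors emulates each of them with slowdown $O(\sigma(M,K,m)\,\ell^{11})$.*

*Proof.* Use Lemma 3 with $\varepsilon=1$, and let $1\le\alpha\le\sqrt M$. Take $\Gamma=O(\alpha\ell^8)$ large enough for Lemmas 7 and 10. Then $\sum_t|V_t|=O(M\ell)$.

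Apply Lemma 10 to each nonempty $V_t$. The shared set $S_0\cup\bigcup_tS_{V_t,t}$ has at most $c_0M\ell^2$ elements, for an absolute $c_0$. Each procedure needs $O(M\ell^4/\alpha^2)$ further sensors. By Lemmas 7 and 8, it is emulated with slowdown $O(\alpha\ell^9)$.

For $\alpha=\sqrt M$ no further sensors are needed, which proves i). For ii), take $\alpha=\min\{\sqrt M,\ \kappa\ell^2\sigma\}$ with a large absolute constant $\kappa$. If $\alpha=\sqrt M$, apply i). Otherwise $\sigma\ge\sqrt{KM/m}$, and the $K$ procedures need at most $m/2$ further sensors in all. ∎

### C. Scenario III (Sensor failures)

We assume that the fusion center knows which sensors have failed. The list consists of disjoint layers, a standard device used, for example, for fault-tolerant matroid bases [16].

**Theorem 3 (Backup list).** *For every integer $f\ge0$, there is a list $S$ of at most $c_0(f+1)M\ell^2$ sensors with the following property. For every set $F$ of at most $f$ sensors, $S\setminus F$ emulates every procedure that never selects a sensor of $F$, with slowdown $O(\sqrt M\,\ell^{16})$.*

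*Proof.* For $i=1,\dots,f+1$, let $B_i$ be the family of sensors not chosen so far. Choose $S_i\subseteq B_i$ by applying Theorem 2 i) to $B_i$. Let $S=\bigcup_iS_i$. Given $F$, fix a layer $S_i$ that misses $F$.

We first simulate $\mathrm{Loc}(w,C,\theta)$ on $S\setminus F$, for any $w$ that vanishes on $F$. Write $w=w'+w''$, where $w''$ is the restriction of $w$ to $B_i$. The support of $w'$ lies in $S\setminus F$, so we can run $\mathrm{Loc}(w',C,\theta/4)$. Call its result $j'$.

Next, consider the procedure that reads each $s\in B_i$ an independent $\mathrm{Poisson}(16\theta^{-2}w''_s)$ number of times. Emulate it on $S_i$ with $\delta=\beta$, and call the result $j''$. By (2) and the identity in (3), a successful emulation gives

$$
\exp\big(-16\theta^{-2}\rho_{w''}(k,j'')^2\big)\ge3/4,
$$

so $\rho_{w''}(k,j'')\le\theta/4$.

Return any $\hat\jmath\in C$ with $\rho_{w'}(\hat\jmath,j')\le\theta/4$ and $\rho_{w''}(\hat\jmath,j'')\le\theta/4$, or any element of $C$ if there is none. If $k\in C$, then $k$ itself qualifies with probability at least $1-2\beta$, and in that case $\rho_w(k,\hat\jmath)\le\theta$. The expected time is $O(\sqrt M\,\ell^9)$ times that of $\mathrm{Loc}(w,C,\theta)$.

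Now let $P$ avoid $F$, so that each $u_C$ vanishes on $F$. For each deadline $t$, descend the tree of Lemma 5 with $V=\mathcal H$ and $w_C=16u_C$, using simulated calls. Return $c_C$ at the final node. By Lemma 4 and (5), this satisfies (6), in expected time $O(\sqrt M\,\ell^{15}t)$. Lemma 8 completes the proof. ∎

## VI. EXTREMAL EXAMPLES

All sensors in this section have unit processing time. The first example matches Theorem 2 up to polylogarithmic factors.

**Theorem 4 (Square-root lower bound).** *For all $M\ge2$ and $K,m\ge1$, there are noiseless binary sensors and $K$ procedures with the following property. If a set of at most $m$ sensors emulates all of them with slowdown $\gamma$, then*

$$
\gamma=\Omega\big(\sigma(M,K,m)/\log(2mM)\big).
$$

*Proof.* We use $\delta=1/4$ in (1). Put

$$
K'=\min\{K,4m\},\qquad b=\Big\lfloor\sqrt{K'(M-1)/(8m)}\Big\rfloor .
$$

It suffices to construct at most $K$ procedures.

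If $b=0$, then $\sigma\le4$. Take one sensor that indicates whether $H_0$ holds, and the procedure that reads it once. Any emulator must read it with probability at least $1/2$, so $\gamma=\Omega(1)$.

Suppose that $b\ge1$, so that $b=\Omega(\sigma)$. Put $L=\lfloor(M-1)/b^2\rfloor$, and note that $L\ge4m/K'$. For $i=1,\dots,K'$, independently choose $L$ disjoint blocks of size $b$ uniformly in $\{1,\dots,M-1\}$. Let $U_i$ be their union. Each block defines a sensor that reads $1$ exactly when the true hypothesis lies in that block. Procedure $i$ reads each of its own $L$ sensors once.

A block of another procedure meets $U_i$ in at least $r$ points with probability at most

$$
\binom br\Big(\frac{Lb}{M-1}\Big)^r\le\frac1{r!}.
$$

There are at most $16m^2M$ pairs of a block and a procedure. Hence we may fix the blocks so that all these intersections have size less than $r$, for some $r=O(\log(2mM))$.

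Let $|S|\le m$. Some procedure $i$ has at most $m/K'\le L/4$ of its own sensors in $S$. Its emulator $Q$ returns an element of $U_i$ with probability at most $1/4$ under $H_0$, and at least $3/4$ under each $H_k$ with $k\in U_i$.

With a common seed, the runs under $H_0$ and $H_k$ agree until a block containing $k$ is read. So, under $H_0$, such a block is read with probability at least $1/2$. At least $3Lb/4$ elements of $U_i$ can be reached only through blocks of other procedures, and each reading reaches fewer than $r$ of them. Hence $\tau_0(Q)\ge3Lb/(8r)$, while procedure $i$ takes time $L$. ∎

The remaining examples concern the threshold $M$, the factor $\ln(1/\delta)$ and the length of the backup list.

**Theorem 5 (Further limits).** *For every $M\ge6$, each of the following occurs for some family of sensors.*

i) *Some test forces slowdown $\Omega(M/\log M)$ on every set of at most $M$ sensors.*

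ii) *Some test identifies the hypothesis without error in finite expected time. Every test with error probability $\delta\le1/4$ on fewer than $\lfloor M^2/4\rfloor$ sensors has expected time at least $\frac12\log_2\frac1{4\delta}$ under some hypothesis.*

iii) *Every list that tolerates $f$ failures, in the sense of Theorem 3 and with any finite slowdown, has at least $(f+1)(M-1)$ sensors.*

*Proof.* For i), arrange the hypotheses on two cycles that share one vertex, each of length at least $M/2$. There are $M+1$ edges, and each defines a sensor.

For an edge $e$, delete $e$ from its cycle, and let $x_e$ increase linearly from $0$ to $1$ along the remaining path. On the other cycle, let $x_e$ equal its value at the shared vertex. Under $H_k$, sensor $e$ is Gaussian with mean $x_e(k)$ and variance $1$.

Any two hypotheses project to distinct vertices of one of the cycles. An edge on the shorter arc between these vertices gives means that differ by at least $1/2$. Reading every sensor $O(\log M)$ times therefore identifies the hypothesis with error probability at most $1/3$, in time $O(M\log M)$.

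A set of at most $M$ sensors omits some edge $\{k,j\}$. Every other sensor has means that differ by $O(1/M)$ at $k$ and $j$, so $h_s(k,j)^2=O(M^{-2})$. By Lemma 2, distinguishing $k$ from $j$ takes expected time $\Omega(M^2)$.

For ii), split $\mathcal H$ into sets $A$ and $B$ of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$. For $(a,b)\in A\times B$, let sensor $(a,b)$ be a fair coin under the hypotheses in $\{a\}\cup(B\setminus\{b\})$, and identically $0$ otherwise.

For each ordered pair $k\ne j$, some sensor is a coin under $k$ and is $0$ under $j$. Reading all sensors in turn, until only one likelihood is positive, gives an error-free test with finite expected time.

Suppose that sensor $(a,b)$ is omitted. Every remaining sensor that is a coin under $a$ is also a coin under $b$. A sequence of $N$ readings is then at least $2^{-N}$ times as likely under $b$ as under $a$. A test of expected time $\tau$ under $a$ answers $a$ within $2\tau$ readings with probability at least $1/4$. Hence $\delta\ge2^{-2\tau}/4$.

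For iii), take $f+1$ copies of the indicator of $H_k$, for each $k\ge1$. If the list omits one copy, let the other $f$ fail. The omitted copy still separates $H_k$ from $H_0$, but no surviving sensor on the list does. ∎

## VII. CONCLUSIONS

The rule of one sensor per hypothesis, obtained in [1] from an asymptotic formula for stationary policies, holds in an approximate form for all adaptive tests. At constant error probability and for fixed $\varepsilon$, a given test needs only $(1+\varepsilon)M$ sensors, at a polylogarithmic cost in time. When $m$ sensors must serve $K$ tests, with $m$ at least a constant times $M\log^2M$, the worst-case cost follows $\sqrt{KM/m}$ between the limits $1$ and $\sqrt M$, up to polylogarithmic factors. At the upper limit one list serves every test, and it can be layered to withstand failures.

Several questions remain. We have not optimized the constants or the powers of $\log M$, and the true slowdown for one test on $2M$ sensors is open. Our results concern processing time, and we have not studied the cost of computing the lists. Finally, our emulators switch adaptively between stationary randomized policies. It would be useful to know the best guarantee of a universal list when the emulator must itself be stationary.
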